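# Inferring Learning Rules from Neural Activity: When One Recording Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic weights are hard to measure, so learning rules are usually fitted to recordings of neural activity. It has been an open question which measurements determine the rule. We answer it for discrete-time models in two regimes, each using a single run of learning and no measurement of a weight. If all inputs of a deterministic circuit are recorded, one output neuron determines any Lipschitz rule on the states that learning keeps visiting, up to the symmetries of the circuit. For analytic local rules in a stationary regime we obtain a necessary and sufficient condition for uniqueness. For a generic polynomial rule with $p$ coefficients acting on $n$ synapses, $n+p+1$ trials suffice and $n+p-1$ do not. If only one noisy pair of connected neurons is recorded, identifiability has a sharp threshold: the class of rules that are $L$-Lipschitz in the weight can be estimated consistently if and only if $L\le 1$. Just above the threshold, the unavoidable squared error in the weight is of exact order $\log L$.

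## 1 Introduction

Brains and artificial networks both learn by changing their weights. In an artificial network the rule behind these changes is chosen by the designer. In a brain it has to be inferred, usually from the activity of neurons. The basic model is a neuron with $n$ synapses. On trial $t$ it receives $x_t\in\mathbb R^n$, responds with $y_t$, and updates its weights by a *local rule* $g$:

$$
y_t=\sigma(\langle w_t,x_t\rangle),\qquad w_{t+1,j}=w_{t,j}+g(w_{t,j},x_{t,j},y_t). \tag{1}
$$

The experimenter sees $x_t$ and $y_t$ and wants to know $g$.

Nayebi et al. (2020) asked which measurements are needed to identify a learning rule, and their simulations suggest that activity may be enough. Ramesh et al. (2023), on the other hand, found numerically that different rules can produce indistinguishable activity. Three things make the question hard. Each trial reveals one number about $n$ hidden weights and then changes all of them. The learner cannot be reset. And the rule is fitted after the data are seen, often from an infinite-dimensional class.

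The following example, proved in Section 3, shows that identifiability can fail completely for an ordinary-looking rule.

**Example 1.** Let a neuron with one input $x_t\in[-1,1]$ emit $y_t\in\{-1,1\}$ with mean $w_tx_t$. For $0<\rho\le1$, let $w_0$ be uniform on $[-\rho,\rho]$, and consider the anti-Hebbian rule with soft bounds

$$
w_{t+1}=w_t-\tfrac12\,x_ty_t\,(\rho^2-w_t^2).
$$

Under every stimulation protocol, adaptive or not, the $y_t$ are independent fair signs. No recording can reveal $\rho$, or tell this plastic synapse from an absent one.

### 1.1 Related Work

**Inference of learning rules.** Plasticity models have been fitted to spike trains (Stevenson and Kording, 2011; Linderman et al., 2014) and to distributions of firing rates (Lim et al., 2015). Mehta et al. (2024) fit polynomial and neural network rules in model (1). These works develop methods and test them on simulated or experimental data. We know of no earlier theorem that decides whether one recording identifies a nonparametric rule.

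**Identifiability of dynamical systems.** When the arguments of an unknown law are observed, the law is unique in a linear class exactly when no nonzero member of the class vanishes on the observed set (Scholl et al., 2022, Proposition 1). We use this criterion once the hidden weights have been recovered. For hidden states, Sontag (1979) studies observability of a given polynomial system under generic inputs, and Sontag (2002) shows that $2r+1$ separate experiments identify $r$ parameters. Closest to our Theorem 1, Sontag and Wang (2008) prove that there are inputs that work for all analytic continuous-time systems at once. Our rules are only Lipschitz, and our inputs are random and may depend on the past. The covering step in our proof is of the kind used for delay embeddings by Sauer et al. (1991).

**Learning from one trajectory.** McGoff and Nobel (2020) relate consistent fitting to zero entropy, for ergodic observations and models without inputs. Ziemann et al. (2022) obtain nonparametric rates when the state is observed. Our analysis of least squares uses the standard offset argument found there and in Liang et al. (2015). Our counterexamples turn the posterior matching scheme of feedback communication (Horstein, 1963; Shayevitz and Feder, 2011) into a plasticity rule.

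### 1.2 Our Contributions

We work with a model that contains (1). Throughout, $X=[-1,1]^n$, and the $\sigma$-field $\mathcal F_t$ describes everything that happened before trial $t$.

**Definition 1 (Explanation).** A *recording* is a sequence of $\mathcal F_{t+1}$-measurable vectors $v_t=(x_t,y_t,r_t)$ in a fixed compact set $V$. Here $x_t\in X$ is the input, $y_t\in\mathbb R$ is the response, and $r_t$ collects any other recorded signals, such as labels or rewards.

A *learner* consists of a dimension $d$, a locally Lipschitz *rule* $G:\mathbb R^d\times V\to\mathbb R^d$, a real analytic *readout* $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$, and a state $s_0\in\mathbb R^d$. It *explains* the recording if the sequence $s_{t+1}=G(s_t,v_t)$ is bounded and $y_t=f(s_t,x_t)$ for all $t$.

The state may hold all weights of a deep network with analytic activations, together with momentum buffers, eligibility traces or sliding thresholds. The rule may be Hebbian learning, backpropagation or feedback alignment, and its dynamics may be chaotic.

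We call a recording *complete* if some learner explains it, so that nothing unrecorded drives the response. A *paired* recording contains one presynaptic and one postsynaptic neuron, and the response is also driven by noise and by unrecorded neurons. Table 1 summarizes our results.

**Table 1.** What a single recording determines.

| Recording | Class of rules | Result |
|---|---|---|
| Complete | Lipschitz | Unique on the states that keep being visited, up to symmetries (Theorem 1) |
| Complete | Local, polynomial | Generically, $n+p+1$ trials suffice and $n+p-1$ do not (Theorem 2) |
| Complete | Local, analytic | Necessary and sufficient condition in the stationary case (Theorem 3) |
| Complete | Continuous | The weights are not determined (Proposition 1) |
| Paired | $L$-Lipschitz in $w$, $L\le1$ | Consistent estimation, with rates (Theorems 4 and 5) |
| Paired | $L$-Lipschitz in $w$, $L>1$ | No consistent estimator; squared weight error of order $\min(1,\log L)$ (Theorem 4) |

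### 1.3 Outline

Section 2 treats complete recordings, one class of rules at a time. Section 3 states the threshold for paired recordings and proves the lower bounds. Section 4 gives the estimator that attains the threshold. Appendix A collects the facts from analytic geometry that we need.

## 2 Uniqueness for Complete Recordings

Throughout this section we make one assumption on the inputs.

**(A)** Given $\mathcal F_t$, the input $x_t$ has a density bounded by a constant $\kappa$.

No independence, stationarity or mixing is required. A recording can only inform us about states that learning visits, which leads to the next notion.

**Definition 2.** A point is *persistent* for a bounded sequence $(a_t)$ if each of its neighbourhoods is visited on a set of times of positive upper density.

We will use three elementary properties.

- **(P1)** If $\varphi\ge0$ is continuous and $\frac1T\sum_{t<T}\varphi(a_t)\to0$, then $\varphi$ vanishes at all persistent points.
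- **(P2)** If $a$ is persistent for $(a_t)$ and $(a_t')$ is bounded, then some $(a,a')$ is persistent for $(a_t,a'_t)$. Otherwise, compactness in $a'$ gives a neighbourhood of $a$ that is visited with density zero.
- **(P3)** If $(a_t)$ is stationary, then almost surely every $a_t$ is persistent. Indeed, by Birkhoff's theorem a rational box $A$ has a limiting frequency $\phi_A$, and $\mathbb P(a_t\in A,\ \phi_A=0)=\mathbb E[\phi_A\mathbf 1_{\phi_A=0}]=0$.

### 2.1 Lipschitz Rules

A competing explanation may be chosen after the whole recording is seen, so we need one null set that works for all learners. The following lemma provides it. For an open set $O\subset V^m$, let $\bar P(O)$ be the least number such that

$$
\mathbb P\big((v_t,\dots,v_{t+m-1})\in O\mid\mathcal F_t\big)\le \bar P(O)\quad\text{almost surely, for all }t.
$$

**Lemma 1.** Almost surely, the following holds for all $m$, all compact $Z\subset V^m$ and all open $O\supset Z$. The set of $j$ with $(v_{jm},\dots,v_{jm+m-1})\in Z$ has upper density at most $\bar P(O)$.

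*Proof.* Fix a countable base of $V^m$, and let $U$ be a finite union of base sets. By the strong law for bounded martingale differences, the blocks lie in $U$ with upper density at most $\bar P(U)$, almost surely. There are countably many pairs $(m,U)$. By compactness, some such $U$ satisfies $Z\subset U\subset O$, and then $\bar P(U)\le\bar P(O)$. ∎

**Theorem 1 (Uniqueness for Lipschitz rules).** Almost surely, any two learners $(G,f,s_0)$ and $(G',f',s'_0)$ that explain the recording satisfy

$$
\frac1T\sum_{t<T}\max_{x\in X}\big|f(s_t,x)-f'(s'_t,x)\big|\longrightarrow0. \tag{2}
$$

Moreover, for every persistent point $(s,v)$ of $(s_t,v_t)$ there is a state $s'$ with

$$
f'(s',\cdot)=f(s,\cdot)\qquad\text{and}\qquad f'(G'(s',v),\cdot)=f(G(s,v),\cdot). \tag{3}
$$

*Proof.* Fix an outcome for which Lemma 1 holds, and then fix the two learners. The joint state $\lambda_t=(s_t,s'_t)$ stays in a closed ball $K\subset\mathbb R^D$ and evolves by a locally Lipschitz map, $\lambda_{t+1}=\Gamma(\lambda_t,v_t)$. For $\lambda=(s,s')$ put $h_\lambda=f(s,\cdot)-f'(s',\cdot)$, and let $\|\cdot\|$ be the maximum norm on $X$. Then $h_{\lambda_t}(x_t)=0$ for all $t$.

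Fix $\delta>0$. We show that the times with $\|h_{\lambda_t}\|\ge\delta$ have density zero. Apply Lemma 3 of Appendix A to the compact set

$$
Q=\{\lambda:\operatorname{dist}(\lambda,K)\le1,\ \|h_\lambda\|\ge\delta/2\}.
$$

It gives $C,\gamma>0$ with

$$
\operatorname{vol}\{x\in X:|h_\lambda(x)|\le\varepsilon\}\le C\varepsilon^\gamma\qquad(\lambda\in Q,\ 0<\varepsilon\le1). \tag{4}
$$

Choose an integer $N>D/\gamma$, and then any $m\ge N$.

For a word $u=(u_0,\dots,u_{m-1})\in V^m$, let $\xi_i$ be the input component of $u_i$. Let $\lambda^{(i)}$ be the state reached from $\lambda$ under $u_0,\dots,u_{i-1}$. Define $Z$ as the set of words for which some $\lambda\in K$ has $N$ indices $i$ with

$$
\lambda^{(i)}\in K,\qquad\|h_{\lambda^{(i)}}\|\ge\delta,\qquad h_{\lambda^{(i)}}(\xi_i)=0.
$$

The set $Z$ is compact, being the projection of a closed subset of $K\times V^m$.

The maps $\lambda\mapsto\lambda^{(i)}$ and $\lambda\mapsto h_{\lambda^{(i)}}$ are Lipschitz on $K$, uniformly in $u$ and $i<m$. Let $M$ be larger than their Lipschitz constants. Take $\varepsilon\in(0,1)$ with $M\varepsilon\le\min(1,\delta/2)$, and an $\varepsilon$-net of $K$ with at most $C'\varepsilon^{-D}$ points. Then $Z$ is contained in the open set $O$ of words for which some net point $\lambda$ has $N$ indices $i$ with

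$$
\operatorname{dist}(\lambda^{(i)},K)<1,\qquad\|h_{\lambda^{(i)}}\|>\delta/2,\qquad|h_{\lambda^{(i)}}(\xi_i)|<M\varepsilon.
$$

For a fixed net point, $\lambda^{(i)}$ depends only on the letters before $u_i$. By (A) and (4), the conditions at index $i$ therefore have conditional probability at most $\kappa C(M\varepsilon)^\gamma$ given the past. Successive conditioning and a union bound give

$$
\bar P(O)\le C'\varepsilon^{-D}\binom mN\big(\kappa C(M\varepsilon)^\gamma\big)^N .
$$

This tends to $0$ with $\varepsilon$, since $\gamma N>D$. By Lemma 1, the blocks of the recording that lie in $Z$ have density zero.

Every other block contains fewer than $N$ times with $\|h_{\lambda_t}\|\ge\delta$. These times thus have upper density at most $N/m$. As $N$ does not depend on $m$, their density is zero. Since $\|h_{\lambda_t}\|$ is bounded, (2) follows.

Finally, use (P2) to lift $(s,v)$ to a persistent point $(\lambda,v)$ of $(\lambda_t,v_t)$. By (2) and (P1), both $\|h_\lambda\|$ and $\|h_{\Gamma(\lambda,v)}\|$ vanish. Analyticity gives (3). ∎

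Equation (3) says that the two rules change the function computed by the circuit in the same way. Any remaining ambiguity comes from different states that compute the same function. For a single neuron, the only such ambiguity in the weights is a change of units, even if the transfer function is unknown.

**Corollary 1 (Single neuron).** In Theorem 1, let the readouts be $\sigma(\langle w,x\rangle)$ and $\sigma'(\langle w',x\rangle)$, where $w,w'$ are parts of the states and $\sigma,\sigma'$ are two strictly increasing analytic functions. Then there is $c>0$ such that

$$
\frac1T\sum_{t<T}|w'_t-cw_t|\to0.
$$

If $(w_t)$ has a nonzero persistent point, then $\sigma'(cz)=\sigma(z)$ for all $z$. If the states consist of the weights only, then $G'(cw,v)=c\,G(w,v)$ on the set $\mathcal D$ of persistent points of $(w_t,v_t)$.

*Proof.* As $\sigma'$ is injective, at most one $c>0$ satisfies $\sigma'(c\,\cdot)=\sigma$. Take this $c$, or $c=1$ if there is none. Suppose that $\sigma(\langle w,\cdot\rangle)=\sigma'(\langle w',\cdot\rangle)$. Comparing level sets shows that either $w=w'=0$, or $w'$ is a positive multiple of $w\neq0$. In the second case the multiple is $c$, and $\sigma'(c\,\cdot)=\sigma$.

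Thus $|w'-cw|$ vanishes wherever $\|h_\lambda\|$ does. The first claim now follows from (2) and compactness, and the other two follow from (3). ∎

We can now extend the criterion of Scholl et al. (2022) to hidden weights.

**Corollary 2.** Let $\sigma$ be known, let the state be the weight vector, and let the true rule $G$ lie in an affine space $\mathcal V$ of locally Lipschitz rules. Almost surely, if no nonzero difference of members of $\mathcal V$ vanishes on $\mathcal D$, then $G$ is the only rule in $\mathcal V$ that explains the recording. If $(w_t,v_t)$ is stationary, the converse holds as well.

*Proof.* The first claim is Corollary 1 with $c=1$. Conversely, if $H$ vanishes on $\mathcal D$, then $G+H$ generates the same weights as $G$ by (P3). ∎

### 2.2 Polynomial Rules

For polynomial rules a finite recording is enough, and we can determine its length to within one trial. Consider (1) with a known, strictly increasing, analytic $\sigma$. Let $\mathcal P_q$ be the space of polynomials $g(w,x,y)$ of degree at most $q$ in each variable. Its dimension is $p=(q+1)^3$. Write

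$$
w+g(w,x,y)=\sum_{i=0}^qw^iP_i(x,y).
$$

We say that $T$ trials *determine* $g$ if every pair $(g',w'_0)\in\mathcal P_q\times\mathbb R^n$ that produces the same $y_0,\dots,y_{T-1}$ has $g'=g$.

**Theorem 2 (Number of trials).** Let $q\ge2$ and $n\ge q+2$, and fix $g\in\mathcal P_q$ and $w_0$. The following hold for almost every input sequence along which each $w_t$ has distinct nonzero entries.

1. The first $n+2p+2$ trials determine $g$.
2. If $P_0,\dots,P_q$ are linearly independent, the first $n+p+1$ trials determine $g$.

For almost every choice of $g$, $w_0$ and the inputs, both hypotheses hold, and $n+p-1$ trials do not determine $g$.

For the family with $q=2$ used by Mehta et al. (2024), $n+28$ trials of one neuron are therefore generically enough.

*Proof.* We use the dimension $\dim(a\mid b)$ of one real tuple over another, recalled in Appendix A. It counts the degrees of freedom left in $a$ once $b$ is known. We identify polynomials with their coefficient vectors and put $\eta_t=(g,w_0,x_0,\dots,x_{t-1})$. For almost every input sequence, $\dim(x_t\mid\eta_t)=n$ for all $t$. In particular $\langle w_t,x_t\rangle\ne0$.

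Suppose that $(g',w'_0)$ with $g'\neq g$ produces the same first $T$ responses. Put

$$
\Delta_t=w'_t-w_t,\qquad d_t=\dim(g',w'_t\mid\eta_t),\qquad \ell_t=n-\dim(x_t\mid g',w'_t,\eta_t),
$$

and let $p'=\dim(g'\mid\eta_0)\le p$. Additivity gives $\dim(g',w'_t\mid\eta_{t+1})=d_t-\ell_t$. Since $w'_{t+1}$ is computed from $(g',w'_t,\eta_{t+1})$, we obtain

$$
0\le d_{t+1}\le d_t-\ell_t\qquad(t<T). \tag{5}
$$

Also $d_0\le n+p'$, and $d_t\le p'$ whenever $\Delta_t=0$.

*The cost of a trial.* Call trial $t$ a *split* if $\Delta_t=0\ne\Delta_{t+1}$, and a *merge* if $\Delta_t\neq0=\Delta_{t+1}$. We claim that $\ell_t\ge1$ unless $t$ is a split.

If $\Delta_t\ne0$, this holds because $x_t$ lies in the hyperplane $\Delta_t^\perp$. Let $\Delta_t=\Delta_{t+1}=0$. As $w_t$ has more than $q$ distinct entries, $(g'-g)(w_{t,j},\cdot,\cdot)$ is a nonzero polynomial for some $j$. The map $\xi\mapsto(\xi_j,\sigma(\langle w_t,\xi\rangle))$ is open. Hence the set

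$$
\{\xi\in X:(g'-g)(w_{t,j},\xi_j,\sigma(\langle w_t,\xi\rangle))=0\}
$$

has empty interior. It contains $x_t$, so again $\ell_t\ge1$.

*Counting.* Call a merge *exceptional* if $\ell_t=1$. All other merges have $\ell_t\ge2$. Suppose that no trial before $\tau$ is an exceptional merge. Splits and merges alternate, so $\sum_{t<\tau}\ell_t$ is at least $\tau$ if $\Delta_0\ne0$, and at least $\tau-1$ if $\Delta_0=0$. In both cases (5) gives

$$
d_\tau\le n+p'-\tau. \tag{6}
$$

If there is no exceptional merge, then $\tau=T$ yields $T\le n+p$.

Otherwise let $\tau$ be the first one. Then $d_{\tau+1}\le n+p'-\tau-1$ by (5) and (6), and $d_{\tau+1}\le p'$ because $\Delta_{\tau+1}=0$. No two consecutive trials are splits, so (5) gives $T-\tau-1\le2d_{\tau+1}+1$. Adding the two bounds on $d_{\tau+1}$ yields

$$
T\le n+2p'+1. \tag{7}
$$

This proves claim 1.

*Exceptional merges.* Assume now that the $P_i$ are independent, and let $t$ be an exceptional merge. We omit the index $t$ on $w$, $w'$ and $\Delta$. Consider the set of $\xi\in X\cap\Delta^\perp$ for which the two updates give the same weight vector. It contains $x_t$, and $\ell_t=1$, so it has nonempty interior in $\Delta^\perp$.

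The linear forms $\xi_j$ and $\langle w,\xi\rangle$ are independent on $\Delta^\perp$ unless $\Delta\in\operatorname{span}(e_j,w)$, where $e_j$ is the $j$th unit vector. This happens for at most one $j$. Indeed, $e_i,e_j,w$ are independent for $i\neq j$, so two such indices would make $\Delta$ parallel to $w$. That would force $\langle w,x_t\rangle=0$.

For at least $n-1\ge q+1$ indices $j$, we therefore have the polynomial identity

$$
\sum_i(w'_j)^iP'_i=\sum_iw_j^iP_i,
$$

where the $P_i'$ are the coefficient polynomials for $g'$. By Vandermonde's determinant, the right-hand sides span $S=\operatorname{span}(P_0,\dots,P_q)$. As $\dim S=q+1$, the $P'_i$ must also span $S$. So $g'$ is computed from $g$ and a square matrix of size $q+1$, and $p'\le(q+1)^2\le p/3$. Now (7) gives $T<n+p+1$, which proves claim 2.

*Genericity and the lower bound.* The $P_i$ are independent for almost every $g$. The entries of $w_t$ and their differences are analytic in $g$, $w_0$ and the inputs. They are not identically zero, as the case $g=0$ shows. Hence both hypotheses hold almost everywhere.

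Let $T=n+p-1$, and consider the map $(g,w_0)\mapsto(\langle w_t,x_t\rangle)_{t<T}$. Its derivative has locally constant rank almost everywhere, so its fibres there are manifolds of positive dimension. Its derivative in $w_0$ has rank $n$ almost everywhere, again by the case $g=0$. For fixed $g$ the map is then locally injective, so $g$ is not constant on the fibre. ∎

### 2.3 Analytic Rules

Now let the recording be generated by (1), with $g$ analytic on $\mathbb R^3$, with $\sigma$ analytic and strictly increasing, and with bounded $\mathcal F_t$-measurable weights $w_t$. Both $g$ and $\sigma$ are unknown. In addition to (A), assume that the conditional density of $x_t$ is at least $1/\kappa$ on $X$. Let $W$ be the set of persistent points of $(w_t)$.

**Theorem 3 (Uniqueness for analytic rules).** Almost surely the following hold.

1. Suppose that $W$ contains infinitely many vectors with at least two nonzero entries. Then every explanation $(g',\sigma',w'_0)$ of the same form is a rescaling of the true one: for some $c>0$,
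$$
\sigma'(cz)=\sigma(z)\quad\text{and}\quad g'(cw,x,y)=c\,g(w,x,y)\quad\text{everywhere.}
$$
2. Suppose that $(w_t)$ is stationary and that $W$ contains only finitely many such vectors. Then infinitely many analytic local rules produce the same weights and the same recording.

*Proof.* For rational boxes $A$ and $A'$, the martingale strong law gives

$$
\#\{t<T:w_t\in A,\ x_t\in A'\}\ge\kappa^{-1}\operatorname{vol}(A'\cap X)\,\#\{t<T:w_t\in A\}-o(T).
$$

Hence $\mathcal D$ contains $(w,x,\sigma(\langle w,x\rangle))$ for all $w\in W$ and $x\in X$.

For claim 1, take $c$ from Corollary 1, which also gives the identity for $\sigma'$. The function $H(w,x,y)=g'(cw,x,y)-c\,g(w,x,y)$ then vanishes at all points $(w_j,x_j,\sigma(\langle w,x\rangle))$ with $w\in W$ and $x\in X$. If $w$ has two nonzero entries, the map $x\mapsto(x_j,\sigma(\langle w,x\rangle))$ is open for every $j$, so $H(w_j,\cdot,\cdot)\equiv0$. The entries of these vectors form an infinite bounded set. The identity theorem in the first variable gives $H\equiv0$.

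For claim 2, let $A$ consist of $0$ and the entries of the finitely many vectors in question. Put

$$
H(w,x,y)=(y-\sigma(wx))\prod_{a\in A}(w-a).
$$

By (P3), every $w_t$ lies in $W$. So either $w_{t,j}\in A$, or $w_{t,j}$ is the only nonzero entry of $w_t$ and $y_t=\sigma(w_{t,j}x_{t,j})$. In both cases $H(w_{t,j},x_{t,j},y_t)=0$. Any multiple of $H$ can thus be added to $g$. ∎

The condition is easy to check, because $W$ is invariant under the update for every $x\in X$. It holds as soon as some $w\in W$ has an update that depends on $x$ and has two nonzero entries for some $x$. For example, consider Oja's rule $g=\alpha y(x-yw)$ with $\alpha>0$ on a linear neuron with $n\ge2$ (Oja, 1982). Here every nonzero $w$ has this property.

### 2.4 Continuous Rules

The Lipschitz assumption in Theorem 1 cannot be replaced by continuity.

**Proposition 1.** For every $R>0$ there is a continuous rule with one hidden scalar that generates every sequence of weights in $[-R,R]^n$, with bounded states, from a suitable initial state.

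*Proof.* The Cantor set $\mathcal C\subset\mathbb R$ is homeomorphic to $\mathcal C^{\mathbb N}$, and there is a continuous surjection $\psi:\mathcal C\to[-R,R]^n$. Write $a\in\mathcal C$ as $(a_0,a_1,\dots)$ and set $G(w,a)=(\psi(a_0),(a_1,a_2,\dots))$. Extend $G$ continuously by Tietze's theorem. ∎

For $n\ge2$, we may therefore add to each $w_t$ a unit vector orthogonal to $x_t$, and a continuous rule still reproduces the recording.

## 3 Identifiability for Paired Recordings

We now observe the two neurons at one synapse of an arbitrary network. Let $w_t\in[-1,1]$ be $\mathcal F_t$-measurable, let $v_t=(x_t,y_t,r_t)\in V=[-1,1]^k$ with $x_t$ scalar, and let

$$
y_t=w_tx_t+b_t,\qquad w_{t+1}=G(w_t,v_t).
$$

The unobserved term $b_t$ collects spiking noise and the drive from all other neurons, which may themselves be learning. We replace (A) by the following assumption.

**(B)** The input $x_t$ is independent of $\mathcal F_t$, with known mean $\mu$ and variance $\varsigma^2>0$. Given $\mathcal F_t$, it is uncorrelated with $b_t$.

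This describes random stimulation of the presynaptic cell. Some such assumption is needed, since otherwise $b_t$ could absorb $w_tx_t$. Under (B), the statistic $o_t=(x_t-\mu)y_t/\varsigma^2$ satisfies

$$
\mathbb E[o_t\mid\mathcal F_t]=w_t,\qquad|o_t|\le B:=(1+|\mu|)/\varsigma^2. \tag{8}
$$

Let $\mathcal G_L$ be the class of rules $G:[-1,1]\times V\to[-1,1]$ with

$$
|G(w,v)-G(w',v')|\le L|w-w'|+|v-v'|_\infty.
$$

The constant $L$ measures sensitivity to the weight *with the activity held fixed*. With clipping and a small learning rate, Hebb's rule, Oja's rule and reward-modulated Hebbian rules have $L\le 1$, even when the closed loop is unstable. Example 1 has $L=1+\rho$.

An *estimator* maps $v_0,\dots,v_{T-1}$ to weights $\hat w_0,\dots,\hat w_{T-1}$ and a rule $\hat G\in\mathcal G_L$. Its weight error and rule error are

$$
E_T=\frac1T\sum_{t<T}(\hat w_t-w_t)^2,\qquad R_T=\frac1T\sum_{t<T}\big(\hat G(w_t,v_t)-G(w_t,v_t)\big)^2.
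$$

**Theorem 4 (Threshold for paired recordings).** Consider all systems that satisfy (B) and have $G\in\mathcal G_L$.

1. There is an estimator such that, for every system, almost surely
$$
\limsup_{T\to\infty} E_T\le16B^2\max(0,\log L).
$$
If $L\le1$, it also satisfies $R_T\to0$ almost surely.
2. Let $L>1$ and $\rho=\min(1,L-1)$, and let the inputs be fair signs, so that $B=1$. There are three systems such that, for every estimator and every $T$, the maxima over these systems satisfy
$$
\max\mathbb E[E_T]\ge\frac{\min(1,\log L)}{48},\qquad\max\mathbb E[R_T]\ge\frac{\rho^5}{512L}.
$$

Claim 1 is proved in Section 4. For claim 2 we use a rule that maps the observer's posterior on the weight back to the prior after every trial.

Let $0<\rho\le1$, and let $\pi$ be a positive, continuous probability density on $(-\rho,\rho)$ with mean zero and distribution function $\Pi$. Define

$$
G_\pi(w,x,y)=\Pi^{-1}\Big(\int_{-\rho}^w(1+uxy)\,\pi(u)\,du\Big)\quad\text{for }|w|\le\rho,
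$$

and $G_\pi(w,x,y)=w$ for $|w|>\rho$. For uniform $\pi$ and $|w|\le\rho$, this is the rule of Example 1.

**Lemma 2.** Let $w_0\sim\pi$, let $y_t\in\{-1,1\}$ have mean $w_tx_t$ given $\mathcal F_t$ and $x_t$, and let the rule be $G_\pi$. Let $x_t\in[-1,1]$ be any function of the earlier recording and of independent randomness. Then, given the earlier recording and $x_t$, the weight $w_t$ has density $\pi$ and $y_t$ is a fair sign.

*Proof.* Condition on the independent randomness, and suppose that $w_t$ has density $\pi$ given the earlier recording. As $\pi$ has mean zero, $y_t$ is a fair sign. By Bayes' formula, $w_t$ has density $(1+ux_ty_t)\pi(u)$ once $y_t$ is also known. The integral in $G_\pi$ is the corresponding distribution function, so its value at $w_t$ is uniform on $[0,1]$. Hence $w_{t+1}$ has density $\pi$ given the recording up to time $t$. The claim follows by induction. ∎

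*Proof of Theorem 4, claim 2.* The first system has $G_0(w,v)=w$ and $w_0=0$, and its responses are independent fair signs. Every system in Lemma 2 with fair-sign inputs satisfies (B) and has a recording with the same law. We may therefore couple it with the first system so that the recordings, and hence the estimates, coincide.

*The rule error.* Let $\pi$ be uniform on $[-\rho,\rho]$. Then $\partial_wG_\pi=1+wxy\in[0,L]$ on that interval, and $|\partial_xG_\pi|+|\partial_yG_\pi|\le\rho^2$. So $G_\pi\in\mathcal G_L$. With $w_t$ denoting the weight under $G_\pi$,

$$
\frac{\rho^2}2=|G_\pi-G_0|(0,v_t)\le|\hat G-G_0|(0,v_t)+|\hat G-G_\pi|(w_t,v_t)+2L|w_t|.
$$

The event $|w_t|\le\rho^2/(8L)$ has probability $\rho/(8L)$. On it, the squares of the two errors sum to at least $\rho^4/32$. So the two values of $\mathbb E[R_T]$ sum to at least $\rho^5/(256L)$.

*The weight error.* Put $\nu=\max(1,1/\log L)$, and let $\pi(w)$ be proportional to $(\tfrac14-w^2)^{\nu-1}$ on $(-\tfrac12,\tfrac12)$. Its variance is $1/(8\nu+4)\ge1/(12\nu)$. We check that $G_\pi\in\mathcal G_L$. Set

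$$
J(w)=-\int_{-1/2}^wu\,\pi(u)\,du=\frac{(\frac14-w^2)\,\pi(w)}{2\nu}.
$$

For $|w|<\frac12$, write $a=xy$ and $G=G_\pi(w,x,y)$, so that $\Pi(G)=\Pi(w)-aJ(w)$. By the mean value theorem for integrals, some $\tilde w$ between $w$ and $G$ satisfies

$$
J(G)-J(w)=-\tilde w\,(\Pi(G)-\Pi(w))=a\tilde wJ(w).
$$

As $\pi$ is proportional to $J^{1-1/\nu}$, it follows that $\pi(G)/\pi(w)=(1+a\tilde w)^{1-1/\nu}\ge\frac12$. Therefore

$$
|\partial_aG|=\frac{J(w)}{\pi(G)}\le\frac1{4\nu}.
$$

This gives the Lipschitz bound in $v$. It also gives $|G-w|\le1/(4\nu)$, because $G=w$ at $a=0$. Consequently

$$
0\le\partial_wG=\frac{1+aw}{1+a\tilde w}\,(1+a\tilde w)^{1/\nu}\le\Big(1+\frac1{2\nu}\Big)\Big(\frac32\Big)^{1/\nu}\le e^{1/\nu}\le L.
$$

Finally, $\hat w_t^2+(\hat w_t-w_t)^2\ge w_t^2/2$. So the values of $\mathbb E[E_T]$ for this system and the first one sum to at least $1/(24\nu)$. ∎

## 4 Algorithm

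Let $\mathcal G$ be a class of continuous rules $[-1,1]\times V\to[-1,1]$ that are $L$-Lipschitz in $w$, and assume that it is compact in the maximum norm. Let $H(\delta)$ be the logarithm of the size of a smallest $\delta$-net in $\mathcal G$.

A small error in the rule can grow along a simulated trajectory. Algorithm 1 therefore restarts the simulation every $m$ trials and fits the restart values together with the rule, as in multiple shooting (Bock, 1983).

**Algorithm 1 (Blockwise least squares).**

*Input:* the recording $v_0,\dots,v_{T-1}$, a block length $m\le T$, and a resolution $\delta\in(0,1]$.

*Output:* a rule $\hat G$ and weights $\hat w_0,\dots,\hat w_{T-1}$.

1. Fix a smallest $\delta$-net in $\mathcal G$, and a $\delta$-net in $[-1,1]$ with at most $2/\delta$ points.
2. A *candidate* consists of a rule $\tilde G$ from the first net and values $a_0,a_m,a_{2m},\dots$ from the second. Its remaining weights are $a_{t+1}=\tilde G(a_t,v_t)$.
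3. Return the rule and weights of a candidate that minimizes $\sum_{t<T}(o_t-a_t)^2$.

**Theorem 5.** Assume (B), let $G\in\mathcal G$, and put $\Lambda_m=\sum_{i<m}L^i$. With probability at least $1-\beta$,

$$
E_T\le3(\delta\Lambda_m)^2+\frac{16B^2}T\Big(H(\delta)+\Big\lceil\frac Tm\Big\rceil\log\frac2\delta+\log\frac2\beta\Big).
$$

Moreover, we always have $R_T\le2(1+L^2)E_T+8/m$.

*Proof.* There are $N\le e^{H(\delta)}(2/\delta)^{\lceil T/m\rceil}$ candidates. For each of them, $\Delta_t=a_t-w_t$ is $\mathcal F_t$-measurable. Put $\zeta_t=o_t-w_t$ and $S=\sum_{t<T}\Delta_t^2$. By (8) and Hoeffding's lemma,

$$
\mathbb E\exp\Big(\theta\sum_{t<T}\zeta_t\Delta_t-\tfrac12\theta^2B^2S\Big)\le1\qquad(\theta\in\mathbb R).
$$

Take $\theta=\pm1/(2B^2)$, and apply Markov's inequality and a union bound. With probability at least $1-\beta$, all candidates satisfy

$$
\Big|\sum_{t<T}\zeta_t\Delta_t\Big|\le\frac S4+2B^2\log\frac{2N}\beta.
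$$

Up to a term common to all candidates, the loss equals $S-2\sum_t\zeta_t\Delta_t$. So the minimizer satisfies

$$
\hat S\le3\min S+16B^2\log(2N/\beta).
$$

Consider a candidate whose rule and restart values are within $\delta$ of the true ones. Inside a block it satisfies $|\Delta_{t+1}|\le L|\Delta_t|+\delta$. Hence $|\Delta_t|\le\delta\Lambda_m$ for all $t$, which gives the bound on $E_T$.

If $t$ and $t+1$ lie in the same block, then

$$
|\hat G(w_t,v_t)-G(w_t,v_t)|\le L|\hat w_t-w_t|+|\hat w_{t+1}-w_{t+1}|.
$$

The other $\lceil T/m\rceil\le 2T/m$ trials contribute at most $4$ each to $TR_T$. This gives the bound on $R_T$. ∎

*Proof of Theorem 4, claim 1.* The class $\mathcal G_L$ is compact by the Arzelà–Ascoli theorem. Take $\beta=T^{-2}$ and $\delta=1/(m\Lambda_m)$. Let $m\to\infty$ so slowly that $m/T\to0$ and $H(\delta)/T\to0$. Then $\delta\Lambda_m\to0$ and $m^{-1}\log(2/\delta)\to\max(0,\log L)$. Theorem 5 and the Borel–Cantelli lemma give both statements. ∎

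Other choices of $m$ and $\delta$ give rates below the threshold.

**Corollary 3.** With probability at least $1-T^{-2}$, the sum $E_T+R_T$ is

1. $O(p\log T/T)$, if $L\le1$ and $H(\delta)=O(p\log(2/\delta))$, as for a bounded family that is linear in $p\ge1$ parameters;
2. $O(T^{-2/(k+3)})$, if $\mathcal G=\mathcal G_L$ with $L<1$;
3. $O(T^{-2/(3k+5)}\log T)$, if $\mathcal G=\mathcal G_1$.

*Proof.* For claim 1, take $m=T$ and $\delta=T^{-2}$. For $\mathcal G_L$ we have $H(\delta)=O(\delta^{-k-1})$ (Kolmogorov and Tikhomirov, 1959). For claim 2, take $m=T$ and $\delta=T^{-1/(k+3)}$, and use $\Lambda_m\le1/(1-L)$. For claim 3, put $\varepsilon=T^{-1/(3k+5)}$ and take $m=\lceil\varepsilon^{-2}\rceil$ and $\delta=\varepsilon^3$. ∎

## 5 Conclusion

Whether activity determines a learning rule depends on whether something unrecorded drives the response. If nothing does, one run of learning identifies any Lipschitz rule on its persistent states, up to the symmetries of the circuit. A generic polynomial rule then needs at most one trial more than there are unknowns. If only a noisy pair is recorded, all rules that do not amplify differences in the weight remain identifiable along the trajectory. Any amount of amplification admits rules that no stimulation protocol can detect.

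Our results have limits. Section 2 needs analytic readouts and exact responses, and Theorem 2 leaves the case of exactly $n+p$ trials undecided. Section 3 needs a response that is linear in the randomized input. Algorithm 1 is an exhaustive search, and we do not claim that the rates in Corollary 3 are optimal. Finding an efficient estimator with the same guarantees is a natural next problem.

## Appendix A: Background from Analytic Geometry

The proof of Theorem 1 uses the following standard estimate.

**Lemma 3.** Let $h$ be analytic on $\mathbb R^D\times\mathbb R^n$. Let $Q\subset\mathbb R^D$ be compact, with $h(\lambda,\cdot)\not\equiv0$ for all $\lambda\in Q$. Then there are $C,\gamma>0$ such that

$$
\operatorname{vol}\{x\in X:|h(\lambda,x)|\le\varepsilon\}\le C\varepsilon^\gamma\qquad(\lambda\in Q,\ 0<\varepsilon\le1).
$$

*Proof.* By compactness it suffices to work near one point $(\lambda_0,x_0)\in Q\times X$. If $h(\lambda_0,x_0)\ne0$, the bound is trivial there. Otherwise, after a rotation of $x$, the function $h(\lambda_0,\cdot)$ vanishes at $x_0$ to some finite order $j$ in the first coordinate.

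The Weierstrass preparation theorem gives $|h|\ge c|P|$ near $(\lambda_0,x_0)$, where $c>0$ and $P$ is a monic polynomial of degree $j$ in that coordinate. If $|P|\le\varepsilon/c$, the coordinate lies within $(\varepsilon/c)^{1/j}$ of one of the $j$ complex roots. Fubini's theorem gives the bound with exponent $1/j$. ∎

For Theorem 2, fix an analytic function $\sigma$. Given a finite real tuple $b$, call a set *$b$-definable* if it is described by a first-order formula in $+$, $\cdot$, $<$, the entries of $b$, and the restrictions of $\sigma$ to the intervals $[-j,j]$ with $j\in\mathbb N$. These sets belong to an o-minimal structure (van den Dries, 1986), so they have a well-behaved dimension. A definable subset of a $j$-dimensional affine space has dimension $j$ if it has nonempty interior there. Otherwise it has smaller dimension and is a null set of that space (van den Dries, 1998, Chapters 3 and 4).

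Let $\dim(a\mid b)$ be the least dimension of a $b$-definable set that contains the tuple $a$. If $\sigma$ is the identity, this is the transcendence degree of $\mathbb Q(a,b)$ over $\mathbb Q(b)$. We use the following properties; for the first two, see Pillay (1988, Section 1).

1. Dimension is additive: $\dim(a,a'\mid b)=\dim(a\mid b)+\dim(a'\mid a,b)$.
2. The number $\dim(a\mid b)$ is at most the length of $a$, and it does not increase when $b$ is enlarged. It is zero if $a$ is computed from $b$ by arithmetic operations and $\sigma$.
3. For fixed $b$, almost every $a\in\mathbb R^j$ has $\dim(a\mid b)=j$. This holds because there are only countably many $b$-definable sets, and those of dimension less than $j$ are null.
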